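# Asymptotic optimality of a recursive GARCH filter for rough and diffusive volatility with Gaussian noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— Recursive GARCH estimation is meant for high-frequency data, for which the GARCH model is typically misspecified and its stability margin vanishes. We ask how much is lost by using it there. Returns are observed n times per unit time and are conditionally Gaussian. Their log-variance has all exponential moments and is locally a fractional Brownian motion of any index H in (0,1), with random, time-varying volatility of volatility and leverage. We construct a recursively estimated, truncated, integrated GARCH filter of order O(log² n), with asymmetry terms and no sign constraints, whose design depends only on n. After an initial period, its cumulative quasi-likelihood risk has the same leading term, of order $n^{1/(1+2H)}$, as that of the exact non-linear filter of the true model. The constant is found explicitly. The main tools are a regret bound for least squares with resetting, a spectral factorization, and an information inequality.**

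## I. Introduction

The ARCH and GARCH models of Engle [9] and Bollerslev [3] forecast the variance of a return $y_k$ by passing past squared returns through a linear system:

$$h_k=\alpha_0+\sum_{i=1}^r\alpha_iy_{k-i}^2+\sum_{j=1}^s\beta_jh_{k-j}.$$

The number $1-\sum_{i\ge1}\alpha_i-\sum_j\beta_j$ is called the stability margin. When data arrive quickly, it is natural to update the coefficients on-line. Gerencsér, Orlovits and Torma [13], see also [12], proved convergence of a recursive quasi-likelihood method with resetting, for data generated by a GARCH process with a large margin. Related on-line methods are studied in [7], [18], [25].

High sampling frequency, which is the motivation given in [13], leads out of this setting. The margin tends to zero in the diffusion limit of Nelson [19]. So does the fitted margin for certain stochastic volatility models, see Jensen and Lange [17]. Such data do not follow a GARCH model, and the two kinds of model need not be statistically equivalent even in the limit, see Wang [24]. Volatility may also be much rougher than a diffusion [11]. There is then no true GARCH parameter to converge to. The relevant question is how the on-line forecast compares with the best forecast available to someone who knows the true model.

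The closest earlier work is that of Nelson and Foster. Following the consistency result [20], they found the best member of a class of first-order ARCH filters for near-diffusion data [21]. It depends on the coefficients of the diffusion. Rolling weighted averages are treated in [10]. Rate-optimal filters of GARCH type for smooth volatility are given in [14]. For the linear problem of a fractional Brownian motion observed in white noise, the exact small-noise error was obtained by Chigansky and Kleptsyna [4].

We show that a single recursive GARCH filter loses nothing to first order. Suppose that returns are conditionally Gaussian and that the log-variance satisfies Condition 2.1 below with index $H$. Let $b_t$ be the part of the volatility of volatility that is orthogonal to the price noise. On any interval $[T_0,T_1]\subset(0,1]$ the risk of our filter is

$$n^{1/p}\left(\frac1{\sin(\pi/p)}\int_{T_0}^{T_1}\mathrm E\,(b_t^2/2)^{1/p}\,dt+o(1)\right),\qquad p=1+2H,$$

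and no function of the past returns has a smaller leading term. The filter uses neither $H$ nor any other feature of the model. The volatility need not be stationary, Markovian, Gaussian or a semimartingale. For $H=1/2$ the constant is that of Nelson and Foster. Thus their bound holds for all forecasts, and it can be attained without knowing the model.

Several ingredients are known. Sums of exponential smoothers go back at least to Ding and Granger [8]. The least squares recursion is that of Vovk [23] and Azoury and Warmuth [1]. Regression has been used to learn a Kalman filter, for example in [22]. The constant in the limiting linear problem is an instance of the Yovits–Jackson formula [26], and it appears in [4]. Information bounds on filtering errors go back to Zakai and Ziv [27]. Here we apply such a bound to one Gaussian coordinate of the volatility noise. This avoids any need for a tractable or differentiable likelihood.

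## II. Basic assumptions

Let $(\mathcal F_t)_{t\in\mathbb R}$ be a filtration. Let $W,B$ be independent two-sided Brownian motions whose joint increments over $[s,t]$ are $\mathcal F_t$-measurable and independent of $\mathcal F_s$. Fix $H\in(0,1)$ and put $p=1+2H$. Let $K(t)=t^{H-1/2}/\Gamma(H+1/2)$ for $t>0$, and $K(t)=0$ otherwise. Define the fractional Brownian motion

$$Z^W_t=\int\big(K(t-r)-K(-r)\big)\,dW_r,$$

and define $Z^B$ likewise. The variance process is $V_t=e^{X_t}$.

*Condition 2.1:* The process $X$ is adapted, and there are adapted processes $a,b$ and $\eta>0$ such that, for every $q\ge1$ and $0\le s\le t\le1$,

$$\|X_t-X_s-a_s(Z^W_t-Z^W_s)-b_s(Z^B_t-Z^B_s)\|_q\le C_q(t-s)^{H+\eta},\tag{1}$$

$$\|a_t-a_s\|_q+\|b_t-b_s\|_q\le C_q(t-s)^\eta,\qquad \|a_t\|_q+\|b_t\|_q+\|e^{|X_t|}\|_q\le C_q .$$

This is an $L_q$ version of the notion of a controlled path [15]. The coefficient $a$ describes leverage.

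*Remark 2.1:* For $H=1/2$, (1) holds for $dX=c\,dt+a\,dW+b\,dB$ with $a,b$ as above and $c$ bounded in every $L_q$. The GARCH diffusion [19] with a fixed positive initial value satisfies the whole condition. So do the fractional Ornstein–Uhlenbeck models of [5], [11], for which the remainder in (1) is $O(t-s)$. Another example is

$$X_t=x(t)+\int_{-1}^tK(t-r)(c_r\,dr+a_r\,dW_r+b_r\,dB_r),$$

where $x$ is deterministic and Lipschitz, $a,b,c$ are bounded and adapted, and $a,b$ are $\eta'$-Hölder in every $L_q$. To check (1), split the stochastic integrals at $s'=s-(t-s)^{1/2}$. The part before $s'$ contributes $O((t-s)^{(1+H)/2})$. Freezing $a,b$ at $s'$ in the remaining part costs $O((t-s)^{H+\eta'/2})$. The drift contributes $O((t-s)^{\min(1,H+1/2)})$. This covers the rough Bergomi model [2], started before the observation period.

Put $t_k=k/n$. The observations are the rescaled returns

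$$y_k=v_k^{1/2}\varepsilon_k,\qquad v_k=V_{t_k},\qquad \varepsilon_k=\sqrt n\,(W_{t_{k+1}}-W_{t_k}),\qquad 0\le k<n.\tag{2}$$

Thus volatility is frozen over each sampling interval, and there are no jumps and no observation errors. Write $u_k=\varepsilon_k^2-1$ and $\mathcal Y_k=\sigma(y_j:j<k)$.

A *forecast* is a sequence of positive $\mathcal Y_k$-measurable variables $h_k$. Fix $0<T_0<T_1\le1$, and define the risk

$$\mathcal R_n(h)=\sum_{T_0\le t_k<T_1}\mathrm E\,\ell(v_k/h_k),\qquad \ell(x)=x-1-\log x.$$

This is the expected excess of the quasi-likelihood cost $\sum(\log h_k+y_k^2/h_k)$ over its value at the true variance. It is minimized by the exact non-linear filter $h_k^*=\mathrm E[v_k|\mathcal Y_k]$, because

$$\mathrm E\,\ell(v_k/h_k)=\mathrm E\,\ell(v_k/h_k^*)+\mathrm E\,\ell(h_k^*/h_k).\tag{3}$$

The analysis, but not the algorithm, uses the scales

$$\lambda=n^{1/p},\qquad \delta=\lambda/n=\lambda^{-2H}.$$

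For random variables, $O(\cdot)$ and $o(\cdot)$ refer to every $L_q$-norm as $n\to\infty$, uniformly in the time indices. A sequence is *negligible* if it is $O(n^{-D})$ for every $D$. We use Burkholder's inequality for martingale differences in the form $\|\sum d_j\|_q\le C_q(\sum\|d_j\|_q^2)^{1/2}$, $q\ge2$.

Condition 2.1 gives

$$V_t/V_s-1=O(|t-s|^H),\qquad V_t/V_s-1=X_t-X_s+O(|t-s|^{2H}).\tag{4}$$

We also have the elementary bound

$$|\ell(x)-\tfrac12(x-1)^2|\le C|x-1|^3(1+1/x).\tag{5}$$

## III. The on-line algorithm with resetting

Let $L=\lceil\log n\rceil\ge2$. For $0<\alpha<1$ define the integrated GARCH(1,1) filter

$$g_{k+1}(\alpha)=(1-\alpha)g_k(\alpha)+\alpha y_k^2,\qquad g_0(\alpha)=1.$$

The *pilot* filter is $\bar g_k=g_k(L^{-2})$. It gives the estimated noise $\bar\varepsilon_k=y_k/\bar g_k^{1/2}$ and the asymmetry terms

$$m_{k+1}(\alpha)=(1-\alpha)m_k(\alpha)+\alpha\bar\varepsilon_k,\qquad m_0(\alpha)=0.$$

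Let $\varphi_k\in\mathbb R^{2L^2}$ have the coordinates

$$g_k(\alpha)/\bar g_k-1\quad\text{and}\quad m_k(\alpha),\qquad \alpha\in\{e^{-i/L}:1\le i\le L^2\},$$

and put $r_k=\bar\varepsilon_k^2-1$.

*The algorithm:*

$$R_k=R_{k-1}+\varphi_k\varphi_k^T,\qquad \theta_k=R_k^{-1}S_{k-1},\qquad S_k=S_{k-1}+\varphi_kr_k,\tag{6}$$

$$h_k=\bar g_k\big(1+[\theta_k^T\varphi_k]\big).\tag{7}$$

Here $[\,\cdot\,]$ is truncation to the interval $[-L^{-1/4},L^{-1/4}]$. Before each step $k$ divisible by $\lceil n/L\rceil$, including $k=0$, we reset $R_{k-1}:=I$ and $S_{k-1}:=0$. The filters $g$ and $m$ are never reset. The periods between resettings will be called *blocks*.

The forecast $h_k$ is $\mathcal Y_k$-measurable. With the matrix inversion lemma, the storage and the number of operations per step are $O(\log^4n)$.

Suppose that $\theta$ is frozen, the asymmetry weights are zero and the truncation is inactive. Then $h$ is an affine combination of $L^2+1$ filters $g(\alpha)$. It therefore satisfies a GARCH equation of that order with zero intercept and *zero stability margin*. Positivity of $h_k$ comes from the truncation, and the signs of the coefficients are free.

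Recursion (6) is the stochastic Newton method for the quasi-likelihood, with two changes. The pilot replaces the fitted variance in the denominators, and $\varphi_k$ enters $R_k$ before the forecast is made.

The next lemma is from [1], [23]. We include its short proof.

*Lemma 3.1:* Let $\hat r_k=\theta_k^T\varphi_k$, let sums run over one block, and let $R$ be the last matrix of that block. Then, for every vector $\theta$,

$$\sum(\hat r_k^2-2r_k\hat r_k)\le\sum\big((\theta^T\varphi_k)^2-2r_k\theta^T\varphi_k\big)+|\theta|^2+\max_kr_k^2\,\log\det R.$$

*Proof:* The matrix inversion lemma gives $R_{k-1}^{-1}-R_k^{-1}\ge R_k^{-1}\varphi_k\varphi_k^TR_k^{-1}$. Hence

$$S_k^TR_k^{-1}S_k\le S_{k-1}^TR_{k-1}^{-1}S_{k-1}-\hat r_k^2+2r_k\hat r_k+r_k^2\,\varphi_k^TR_k^{-1}\varphi_k.$$

Also $\varphi_k^TR_k^{-1}\varphi_k=1-\det R_{k-1}/\det R_k\le\log(\det R_k/\det R_{k-1})$. Sum over the block and use $-S^TR^{-1}S\le\theta^TR\theta-2\theta^TS$. ∎

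## IV. The associated linear problem

In this section $\|\cdot\|$ is the norm of $L_2(0,\infty)$. Let $e_x(\tau)=xe^{-x\tau}$ for $x>0$. The linear span $\mathcal E$ of these functions is dense in $L_2(0,\infty)$. Let $\mathcal E_1$ consist of the $\kappa\in\mathcal E$ with integral 1, and for these put

$$K_\kappa=K-\kappa*K=\int_0^\infty\kappa(\tau)\big(K-K(\cdot-\tau)\big)\,d\tau.$$

Since $\|K-K(\cdot-\tau)\|=C\tau^H$, we have $K_\kappa\in L_2$, and $K_{e_x}$ is continuous in $x$.

For a non-zero $f\in C_c(0,\infty)$ put

$$\psi(\tau)=\int_\tau^\infty K(\sigma-\tau)f(\sigma)\,d\sigma,\qquad\tau\ge0.$$

This function is continuous and has bounded support. For real $a,b$, $\kappa\in\mathcal E_1$ and $\chi\in\mathcal E$, define

$$Q(\kappa,\chi;a,b)=2\|\kappa\|^2+\|\chi-aK_\kappa\|^2+b^2\|K_\kappa\|^2,\qquad \Lambda(f;b)=\frac{b^2\psi(0)^2}{\|f\|^2+b^2\|\psi\|^2/2}.$$

The first quantity will be the error of a frozen GARCH filter. The second will be a lower bound for the error of any forecast.

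*Lemma 4.1:* For all $a,b$,

$$\inf_{\kappa,\chi}Q(\kappa,\chi;a,b)=\sup_f\Lambda(f;b)=P(b):=\frac{2(b^2/2)^{1/p}}{\sin(\pi/p)}.$$

Both extrema may be taken over countable sets that do not depend on $(a,b)$.

*Proof:* The last assertion follows from continuity in the coefficients and rates of $\kappa,\chi$, and in $f\in L_2(0,M)$ for each $M$. Minimizing over $\chi$ removes the middle term of $Q$. The case $b=0$ follows from $\|e_x\|^2=x/2$.

For $b\ne0$, substitute $\rho\kappa(\rho\tau)$ for $\kappa(\tau)$ and $f(\rho\tau)$ for $f(\tau)$, with $\rho^p=b^2/2$. The claim reduces to

$$\inf_{\kappa\in\mathcal E_1}\big(\|\kappa\|^2+\|K_\kappa\|^2\big)=\sup_f\frac{\psi(0)^2}{\|f\|^2+\|\psi\|^2}=P_*:=\frac1{\sin(\pi/p)}.\tag{8}$$

*The infimum.* The Laplace transform maps $L_2(0,\infty)$ isometrically onto the Hardy space $\mathbb H^2$ of the right half-plane, see [16]. With $G=1-\hat\kappa$ we have $\hat K_\kappa=z^{-p/2}G$. Define the outer function

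$$\Phi(z)=\exp\left(\frac1{2\pi}\int_{\mathbb R}\frac{\log(1+|\omega|^{-p})}{z-i\omega}\,d\omega\right).$$

Its boundary values satisfy $|\Phi(i\omega)|^2=1+|\omega|^{-p}$. The numerator of the integrand is in $L_1\cap L_2$. Hence $\log\Phi\in\mathbb H^2$, and

$$\lim_{x\to+\infty}x\log\Phi(x)=\frac1\pi\int_0^\infty\log(1+\omega^{-p})\,d\omega=P_*.\tag{9}$$

Comparison with the outer function $((z+1)/z)^{p/2}$ gives $|\Phi(z)|^2\le C(1+|z|^{-p})$ throughout the half-plane.

Let $\Psi=(\Phi-1)G$. Since $G(0)=0$, we have $|\Psi|\le C|z|^{1-p/2}$ for $|z|\le1$. For $|z|\ge1$ we have $|\Psi|\le C|\log\Phi|$. As $p<3$, both $\Psi$ and $\Phi G-1=\Psi-\hat\kappa$ belong to $\mathbb H^2$. On the imaginary axis,

$$|\hat\kappa|^2+|\omega|^{-p}|G|^2=|\Phi G-1|^2+2\,\mathrm{Re}\,\Psi.$$

In particular $\mathrm{Re}\,\Psi$ is integrable there. Poisson's formula and (9) give

$$\frac1\pi\int\mathrm{Re}\,\Psi(i\omega)\,d\omega=\lim_{x\to\infty}x\Psi(x)=P_*.$$

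Consequently

$$\|\kappa\|^2+\|K_\kappa\|^2=P_*+\|\Phi G-1\|^2_{\mathbb H^2}.\tag{10}$$

The function $F=\Phi z/(z+1)^2$ is outer and belongs to $\mathbb H^2$. For $x\ne1$, the function $\Phi(\hat e_x-\hat e_1)$ is a non-zero multiple of

$$F(z)\Big/\Big(1-\frac{x-1}{x+1}\cdot\frac{z-1}{z+1}\Big).$$

An element orthogonal to all these functions is orthogonal to $F\cdot((z-1)/(z+1))^j$ for every $j\ge0$. It therefore vanishes, by Beurling's theorem [16]. Thus

$$\{\Phi(\hat\kappa-\hat\kappa'):\kappa,\kappa'\in\mathcal E_1\}\ \text{ is dense in }\mathbb H^2.\tag{11}$$

The last term of (10) can therefore be made arbitrarily small.

*The supremum.* In $L_2\times L_2$ let $\mathcal A$ be the affine set of pairs $(\kappa,K_\kappa)$. Let $\mathcal M$ be the closed linear span of the pairs $(\psi,f)$. Fubini's theorem gives

$$\langle\kappa,\psi\rangle+\langle K_\kappa,f\rangle=\psi(0).\tag{12}$$

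Hence the supremum in (8) is at most $P_*$, and $\mathcal A-\mathcal A\subset\mathcal M^\perp$.

A pair $(F_1,F_2)$ lies in $\mathcal M^\perp$ exactly when $F_2=-K*F_1$. So $(F_1,F_2)\mapsto\Phi\hat F_1$ is an isometry of $\mathcal M^\perp$ into $\mathbb H^2$. By (11), $\mathcal A-\mathcal A$ is dense in $\mathcal M^\perp$.

The element of least norm in the closure of $\mathcal A$ is orthogonal to $\mathcal A-\mathcal A$. It therefore lies in $\mathcal M$, and its squared norm is $P_*$. Approximate it by pairs $(\psi,f)$. By (12), both $\psi(0)$ and $\|f\|^2+\|\psi\|^2$ then tend to $P_*$. This proves (8). ∎

## V. The frozen parameter filters

With $w_j=\alpha(1-\alpha)^{j-1}$ we have

$$\frac{g_k(\alpha)}{v_k}-1=(1-\alpha)^k\Big(\frac1{v_k}-1\Big)+\sum_{j=1}^kw_ju_{k-j}+\sum_{j=1}^kw_j\Big(\frac{v_{k-j}}{v_k}-1\Big)(1+u_{k-j}).\tag{13}$$

Put $\mu_k=v_k/\bar g_k-1=\mathrm E[r_k|\mathcal F_{t_k}]$ and $\Omega_k=\{|\mu_k|\le L^{-1/4}\}$.

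*Lemma 5.1:* We have $1/g_k(\alpha)=O(1)$ uniformly in $k$ and $\alpha\le L^{-2}$. The variables $\mu_k$, $r_k$ and all coordinates of $\varphi_k$ are $O(1)$. Uniformly in $k\ge\sqrt n$, the probability of $\Omega_k^c$ is negligible and $\mu_k=o(1)$.

*Proof:* The inequality of arithmetic and geometric means gives

$$1/g_k(\alpha)\le\exp\Big(-\sum w_jX_{t_{k-j}}\Big)\prod|\varepsilon_{k-j}|^{-2w_j}.$$

The first factor is $O(1)$ by Jensen's inequality. Once $2q\alpha\le1/2$, the $q$-th moment of the second is at most $(\mathrm E|\varepsilon_0|^{-1/2})^{4q}$. Hölder's and Minkowski's inequalities now give the first two assertions.

Take $\alpha=L^{-2}$ and $k\ge\sqrt n$ in (13). The first term is negligible, and the third is $O((L^2/n)^H)$ by (4). By Bernstein's inequality, the second exceeds $L^{-1/4}/4$ in modulus with probability at most $2\exp(-cL^{3/2})$. Thus $|\bar g_k/v_k-1|\le L^{-1/4}/2$ outside an event of negligible probability. This inequality implies $\Omega_k$. ∎

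For $t=t_k$ define

$$I_k^W(F)=\sqrt\lambda\int_{-\infty}^tF(\lambda(t-r))\,dW_r,\qquad N_k(\kappa)=\sqrt\delta\sum_{j=1}^k\kappa(j\delta)u_{k-j},$$

and define $I_k^B$ likewise. By scaling,

$$Z_t^W-Z^W_{t-\tau/\lambda}=\sqrt\delta\,I_k^W\big(K-K(\cdot-\tau)\big),\tag{14}$$

and the same holds for $B$.

*Lemma 5.2:* Let $\alpha/\delta\to x\in(0,\infty)$. Uniformly in $t=t_k\ge T_0/2$,

$$g_k(\alpha)/v_k-1=\sqrt\delta\,\big(N_k(e_x)-a_tI_k^W(K_{e_x})-b_tI_k^B(K_{e_x})+o(1)\big),$$

$$m_k(\alpha)=\sqrt\delta\,\big(I_k^W(e_x)+o(1)\big).$$

*Proof:* The step function equal to $w_j/\delta$ on $((j-1)\delta,j\delta]$, $j\le k$, converges to $e_x$ and has a fixed exponential majorant. The first term of (13) is negligible. The second is $\sqrt\delta(N_k(e_x)+o(1))$ by Burkholder's inequality.

By (1), (4) and the Hölder continuity of $a,b$,

$$\frac{v_{k-j}}{v_k}-1=a_t(Z^W_{t-j/n}-Z^W_t)+b_t(Z^B_{t-j/n}-Z^B_t)+O\big((j/n)^{H+\min(\eta,H)}\big).$$

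Multiply by $w_j$ and sum. The remainders give $o(\lambda^{-H})=o(\sqrt\delta)$. By (14) and the integral formula for $K_{e_x}$, the other terms give $-\sqrt\delta\,(a_tI_k^W(K_{e_x})+b_tI_k^B(K_{e_x})+o(1))$.

It remains to bound $v_k^{-1}\sum w_j(v_{k-j}-v_k)u_{k-j}$. Terms with $j>J=\lceil L^2/\delta\rceil$ are negligible. The remaining sum equals

$$\sum_{j\le J}w_j(v_{k-j}-v_{k-J})u_{k-j}+(v_{k-J}-v_k)\sum_{j\le J}w_ju_{k-j}.$$

Both sums here are martingale sums, so the expression is $O(\sqrt\delta\,(J/n)^H)=o(\sqrt\delta)$.

Finally,

$$m_k(\alpha)=\sum w_j\varepsilon_{k-j}+\sum w_j\big(\sqrt{1+\mu_{k-j}}-1\big)\varepsilon_{k-j}.$$

The first sum is $\sqrt\delta\,I_k^W$ applied to the step function above. The second is $o(\sqrt\delta)$ by Burkholder's inequality and Lemma 5.1. ∎

*Corollary 5.1:* Fix $\kappa=\sum c_ie_{x_i}\in\mathcal E_1$ and $\chi=\sum d_ie_{x_i}$. Let $\alpha_i/\delta\to x_i$, and put

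$$\Delta_k=\sum_ic_i\big(g_k(\alpha_i)/v_k-1\big)+\sum_id_im_k(\alpha_i).$$

Then $\Delta_k=O(\sqrt\delta)$ for $t_k\ge T_0/2$. If moreover $s$ is a sampling time with $\lambda^{-1/2}\le t_k-s\le2/L$, then

$$\mathrm E[\Delta_k^2|\mathcal F_s]=\delta\,\big(Q(\kappa,\chi;a_s,b_s)+o(1)\big).$$

*Proof:* The first claim is immediate from Lemma 5.2. For the second, that lemma and the continuity of $a,b$ give

$$\Delta_k/\sqrt\delta=N_k(\kappa)+I_k^W(\chi)-a_sI_k^W(K_\kappa)-b_sI_k^B(K_\kappa)+o(1).$$

Since $\lambda(t_k-s)\to\infty$, the noise before time $s$ contributes $o(1)$. The noise after $s$ is independent of $\mathcal F_s$. Each $u_j$ has variance 2, and is uncorrelated with Wiener integrals by the symmetry $W\mapsto-W$ and the independence of $B$. The three variances therefore add up to $Q+o(1)$. ∎

## VI. The risk of the algorithm

Write

$$\mathcal R^*=\frac12\int_{T_0}^{T_1}\mathrm E\,P(b_t)\,dt=\frac1{\sin(\pi/p)}\int_{T_0}^{T_1}\mathrm E\,(b_t^2/2)^{1/p}\,dt.$$

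*Theorem 6.1:* Under Condition 2.1 and (2), the forecast (6)–(7) satisfies $\limsup n^{-1/p}\mathcal R_n(h)\le\mathcal R^*$.

*Proof:* On $\Omega_k$, truncation can only move $\hat r_k$ closer to $\mu_k$. Since $v_k/h_k=(1+\mu_k)/(1+[\hat r_k])$, (5) gives on this event

$$\ell(v_k/h_k)\le(\tfrac12+CL^{-1/4})(\hat r_k-\mu_k)^2.\tag{15}$$

The contribution of $\Omega_k^c$ to the risk is negligible, because $\ell(v_k/h_k)\le v_k/h_k+h_k/v_k=O(1)$.

Fix a finite list of pairs $(\kappa,\chi)$, and let $Q_0(a,b)$ be the minimum of $Q$ over the list. For every rate $x_i$ in the list there are grid points $\alpha_i$ with $\alpha_i/\delta\to x_i$. Indeed, the grid reaches down to $1/n$ and its ratio tends to 1.

Consider a block that meets $[T_0,T_1]$ and starts at time $s$. Select the first pair attaining $Q_0(a_s,b_s)$. Let $\theta$ carry its coefficients $c_i,d_i$ at the corresponding grid points, and zeros elsewhere. This vector is bounded and $\mathcal F_s$-measurable.

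Take expectations in Lemma 3.1. We may replace $r_k$ by $\mu_k$ in the linear terms, so

$$\sum\mathrm E(\hat r_k-\mu_k)^2\le\sum\mathrm E(\theta^T\varphi_k-\mu_k)^2+C+\mathrm E\big[\max r_k^2\,\log\det R\big].\tag{16}$$

By Lemma 5.1, $\max r_k^2=O(n^{1/10})$ and $\log\det R\le2L^2\log(1+\sum|\varphi_k|^2)=O(L^3)$. There are at most $L$ blocks and $1/p>1/3$. So the last two terms of (16) contribute $o(n^{1/p})$ in total.

Since $\sum c_i=1$ and $\mu_k=o(1)$,

$$\theta^T\varphi_k-\mu_k=(1+\mu_k)\sum c_i\big(g_k(\alpha_i)/v_k-1\big)+\sum d_im_k(\alpha_i)=\Delta_k+o(\sqrt\delta).$$

Apply Corollary 5.1 to each pair on the $\mathcal F_s$-measurable event where it is selected. The second moment of the last display is then $\delta(\mathrm EQ_0(a_s,b_s)+o(1))$, except in a vanishing fraction of the block, where it is $O(\delta)$.

Now $n\delta=n^{1/p}$, and $t\mapsto\mathrm EQ_0(a_t,b_t)$ is continuous. Summing over the blocks gives

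$$\limsup n^{-1/p}\mathcal R_n(h)\le\frac12\int_{T_0}^{T_1}\mathrm E\,Q_0(a_t,b_t)\,dt.$$

Let the list exhaust the countable set of Lemma 4.1, and use dominated convergence. ∎

## VII. A lower bound for all forecasts

*Theorem 7.1:* Under Condition 2.1 and (2), every sequence of forecasts $h'$, which may depend on the true model, satisfies $\liminf n^{-1/p}\mathcal R_n(h')\ge\mathcal R^*$.

*Proof:* Fix $f\in C_c(0,M)$ with $\|f\|=1$, and let $\psi$ be as in Section IV. For $t_k\in[T_0,T_1]$ put $J=\lceil M/\delta\rceil$ and $s=t_{k-J}$. We shall prove that, uniformly in $k$ and $h'$,

$$\mathrm E[\ell(v_k/h_k')|\mathcal F_s]\ge\tfrac12\delta\,\big(\Lambda(f;b_s)+o(1)\big).\tag{17}$$

Below, $i$ and $j$ range over the window $k-J,\dots,k$.

*Step 1: one hidden coordinate.* Let $\zeta=I_k^B(f)$. Let $\mathcal G$ be generated by $\mathcal F_s$ and by all $I_k^B(F)$ with $F\in L_2(0,J\delta)$ orthogonal to $f$. Then $\zeta$ is standard normal and independent of $\mathcal G$. Put

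$$\mathcal G_j=\mathcal G\vee\mathcal Y_j,\qquad \psi_j=\psi((k-j)\delta),\qquad\gamma_j=b_s\psi_j.$$

We claim that

$$v_j/V_s=1+\xi_j+\sqrt\delta\,\gamma_j\zeta+o(\sqrt\delta),\tag{18}$$

where $\xi_j=O(\sqrt\delta)$ is $\mathcal G_j$-measurable.

By (1) and (4), it suffices to treat the increments of $Z^B$ and $Z^W$. The covariance of $Z^B_{t_j}-Z^B_s$ with $\zeta$ is $\sqrt\delta\,\psi_j$. Hence $Z^B_{t_j}-Z^B_s-\sqrt\delta\,\psi_j\zeta$ is $\mathcal G$-measurable.

The increment $Z^W_{t_j}-Z^W_s$ is an $\mathcal F_s$-measurable variable plus $\int_s^{t_j}K(t_j-r)\,dW_r$. Replace the integrand by its averages over the sampling intervals. After scaling, this approximates $K$ in $L_2(0,M+1)$ with mesh $\delta$, so the error is $o(\sqrt\delta)$.

The result is a linear combination of the $\varepsilon_i$, $i<j$, whose squared coefficients sum to $O(\delta)$. Replace $\varepsilon_i$ by $y_i/V_s^{1/2}$. By (4) and Burkholder's inequality, this costs $O(\delta)$. The new combination is $\mathcal G_j$-measurable, which proves (18).

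*Step 2: an information inequality.* Let $\tilde h_j$ be positive and $\mathcal G_j$-measurable. We claim that every $\mathcal G_k$-measurable $\tilde\zeta$ satisfies

$$\mathrm E[(\zeta-\tilde\zeta)^2|\mathcal F_s]\ge e^{-\Sigma},\qquad \Sigma=\sum_{j<k}\mathrm E[\ell(v_j/\tilde h_j)|\mathcal F_s].\tag{19}$$

Given $\mathcal F_{t_j}$ and all increments of $B$, the law of $y_j$ is $N(0,v_j)$. This $\sigma$-field contains $\mathcal G_j\vee\sigma(\zeta)$. Write KL for the Kullback–Leibler divergence. By the variational property of mutual information and the convexity of KL,

$$I(\zeta;y_j|\mathcal G_j)\le\mathrm E\,\mathrm{KL}\big(\mathrm{Law}(y_j|\mathcal G_j,\zeta)\,\|\,N(0,\tilde h_j)\big)\le\mathrm E\,\mathrm{KL}\big(N(0,v_j)\,\|\,N(0,\tilde h_j)\big)=\tfrac12\mathrm E\,\ell(v_j/\tilde h_j).$$

Since $\zeta$ is independent of $\mathcal G_{k-J}=\mathcal G$, the chain rule gives $I(\zeta;\mathcal G_k)\le\mathrm E\Sigma/2$. The Gaussian rate-distortion bound [6] states that $\mathrm E(\zeta-\tilde\zeta)^2\ge e^{-2I(\zeta;\tilde\zeta)}$. Hence

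$$\mathrm E(\zeta-\tilde\zeta)^2\ge e^{-\mathrm E\Sigma}.$$

The same argument applies under $\mathrm P(\cdot|A)$ for any $A\in\mathcal F_s$ of positive probability. If (19) failed, then for some rational $c$ the event

$$A=\{\mathrm E[(\zeta-\tilde\zeta)^2|\mathcal F_s]<e^{-c},\ \Sigma<c\}$$

would have positive probability, a contradiction.

*Step 3: the choice of $\tilde h_j$.* By (18),

$$U_i:=y_i^2/V_s-1-\xi_i=(v_i/V_s)u_i+\sqrt\delta\,\gamma_i\zeta+o(\sqrt\delta).$$

Define the $\mathcal G_j$-measurable variables

$$A_j=\frac\delta2\sum_{i<j}\gamma_i^2,\qquad \hat\zeta_j=\frac{\sqrt\delta\sum_{i<j}\gamma_iU_i}{2(1+A_j)},\qquad \tilde h_j=V_s\max\big\{\tfrac12,\ 1+\xi_j+\sqrt\delta\,\gamma_j\hat\zeta_j\big\}.$$

The window has $O(1/\delta)$ terms, and the martingale sum $\sqrt\delta\sum\gamma_i(v_i/V_s-1)u_i$ is $O(\sqrt\delta)$. Hence

$$\hat\zeta_j-\zeta=\frac{\frac12\sqrt\delta\sum_{i<j}\gamma_iu_i-\zeta}{1+A_j}+o(1).$$

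Given $\mathcal F_s$, the fraction has second moment $1/(1+A_j)$.

The lower cutoff in $\tilde h_j$ is active with negligible probability. Thus (18) gives $v_j/\tilde h_j-1=\sqrt\delta\,\gamma_j(\zeta-\hat\zeta_j)+o(\sqrt\delta)$. By (5), and since $A_{j+1}-A_j=O(\delta)$,

$$\Sigma=\sum_{j<k}\frac{A_{j+1}-A_j}{1+A_j}+o(1)=\log\big(1+b_s^2\|\psi\|^2/2\big)+o(1).$$

As $\gamma_k=b_s\psi(0)$, (19) now yields, uniformly in $\tilde\zeta$,

$$\gamma_k^2\,\mathrm E[(\zeta-\tilde\zeta)^2|\mathcal F_s]\ge\Lambda(f;b_s)+o(1).\tag{20}$$

*Step 4: return to the risk.* Let $h''$ be the projection of $h_k'$ onto the interval $[V_s(1-\delta^{1/4}),V_s(1+\delta^{1/4})]$. By (4), this interval contains $v_k$ outside an event of negligible probability. When it does,

$$\ell(v_k/h_k')\ge\ell(v_k/h'')\ge(\tfrac12-C\delta^{1/4})\big((v_k-h'')/V_s\big)^2.$$

The exceptional event contributes a negligible amount to the conditional expectation of the right-hand side.

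On $\{\gamma_k\ne0\}$ put $\tilde\zeta=(h''/V_s-1-\xi_k)/(\sqrt\delta\,\gamma_k)$, and put $\tilde\zeta=0$ elsewhere. This variable is $\mathcal G_k$-measurable. By (18), on $\{\gamma_k\ne0\}$,

$$(v_k-h'')/V_s=\sqrt\delta\,\big(\gamma_k(\zeta-\tilde\zeta)+o(1)\big).$$

The conditional Minkowski inequality and (20) give (17) on this event. On $\{\gamma_k=0\}$ we have $\Lambda(f;b_s)=0$, and (17) is trivial.

*Step 5: optimization over $f$.* Take finitely many functions $f$ with a common $M$, so that $s$ is the same for all of them. The left-hand side of (17) does not depend on $f$, so we may take the maximum on the right. Taking expectations and summing over $k$, we obtain

$$\liminf n^{-1/p}\mathcal R_n(h')\ge\frac12\int_{T_0}^{T_1}\mathrm E\max_f\Lambda(f;b_t)\,dt.$$

Lemma 4.1 and monotone convergence finish the proof. ∎

*Remark 7.1:* The proof only uses that $h_k'$ is $\mathcal F_s\vee\mathcal Y_k$-measurable. The bound therefore also holds for a forecaster who is told the entire true history, including the volatility, up to time $t_k-d_n$, whenever $n^{1/p}d_n\to\infty$.

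## VIII. Optimality of the recursive GARCH filter

Let $\Pi_k$ be the true conditional law of $y_k$ given $\mathcal Y_k$.

*Theorem 8.1:* Let the returns follow (2), let Condition 2.1 hold with some $H\in(0,1)$, and let $0<T_0<T_1\le1$. Let $h$ be the recursive GARCH forecast (6)–(7), and let $h^*$ be the exact non-linear filter. Then, with $p=1+2H$,

$$\lim_{n\to\infty}\frac{\mathcal R_n(h)}{n^{1/p}}=\lim_{n\to\infty}\frac{\mathcal R_n(h^*)}{n^{1/p}}=\frac1{\sin(\pi/p)}\int_{T_0}^{T_1}\mathrm E\,(b_t^2/2)^{1/p}\,dt.\tag{21}$$

Moreover, with sums over $T_0\le t_k<T_1$,

$$\sum\mathrm E\,\ell(h_k^*/h_k)=o(n^{1/p}),\qquad \sum\mathrm E\,\mathrm{KL}\big(\Pi_k\,\|\,N(0,h_k)\big)=o(n^{1/p}).\tag{22}$$

*Proof:* Theorems 6.1 and 7.1, together with (3), give (21) and the first part of (22).

For the second part put $\tau=v_k/h_k-1$ and $\varpi=\mathrm P(\Omega_k|\mathcal Y_k)$. For large $n$ we have $|\tau|\le3L^{-1/4}$ on $\Omega_k$. The law $\Pi_k$ is a mixture of the laws $N(0,h_k(1+\tau))$. Split this mixture according to $\Omega_k$ and use the convexity of KL. The part on $\Omega_k^c$ has a negligible expected contribution.

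For the normalized part on $\Omega_k$, bound KL by the $\chi^2$-divergence from $N(0,h_k)$. A Gaussian integral shows that this divergence is the mean of $(1-\tau\tau')^{-1/2}-1$, where $\tau,\tau'$ are independent draws from the mixing law. Since $(1-x)^{-1/2}\le1+x/2+x^2$ for small $|x|$, this part contributes at most

$$\frac{\mathrm E[\tau1_{\Omega_k}|\mathcal Y_k]^2}{2\varpi}+9L^{-1/2}\,\mathrm E[\tau^21_{\Omega_k}|\mathcal Y_k].$$

The expectations of the second term sum to $O(L^{-1/2}\mathcal R_n(h))=o(n^{1/p})$.

The first term is at most 1, and $\mathrm P(\varpi<1/2)$ is negligible. Also $\mathrm E[\tau|\mathcal Y_k]=h_k^*/h_k-1$. So, up to a negligible error, the expectation of the first term is at most

$$C\,\mathrm E\min\{(h_k^*/h_k-1)^2,1\}\le C'\,\mathrm E\,\ell(h_k^*/h_k).$$

The first part of (22) completes the proof. ∎

*Remark 8.1:* When the limit in (21) is positive, the first relation in (22) says that the distance between the two filters is of smaller order than the error of either. The second says that the expected Gaussian log-score of the recursion is within $o(n^{1/p})$ of that of the exact predictive law. Non-Gaussian density forecasts therefore bring no first-order gain either.

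## IX. Comparison with GARCH(1,1)

Consider the integrated GARCH(1,1) filter $g(x\delta)$ with a fixed $x>0$, which already uses the correct rate. Plancherel's formula gives $\|K_{e_x}\|^2=x^{-2H}/(2\sin\pi H)$. By Lemma 5.1, Corollary 5.1 and (5),

$$n^{-1/p}\,\mathcal R_n(g(x\delta))\to\frac12\int_{T_0}^{T_1}\Big(x+\frac{\mathrm E(a_t^2+b_t^2)}{2x^{2H}\sin\pi H}\Big)dt.$$

Assume $\mathcal R^*>0$, and let $\langle\cdot\rangle$ denote expectation averaged over $[T_0,T_1]$. Minimizing over $x$ and dividing by $\mathcal R^*$ gives the ratio

$$\rho_H\cdot\frac{\langle a^2+b^2\rangle^{1/p}}{\langle|b|^{2/p}\rangle},\qquad \rho_H=\frac{p\sin(\pi/p)}{4H}\Big(\frac{2H}{\sin\pi H}\Big)^{1/p}.\tag{23}$$

The factor $\rho_H$ is the cost of using order one. By (10) it equals 1 only for $H=1/2$. Some values of the formula are:

| $H$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| $\rho_H$ | 1.04 | 1.02 | 1 | 1.04 | 1.31 |

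The second factor in (23) is the cost of ignoring leverage and of keeping the coefficient fixed. By Jensen's inequality it equals 1 only if $a=0$ and $|b|$ is a deterministic constant.

For example, take $H=0.1$, constant coefficients, and correlation $-0.9$ between the price and volatility noises. The ratio (23) is then about $4.2$. By Theorem 8.1, the corresponding ratio for the recursive filter (6)–(7) is 1.

## References

[1] K.S. Azoury and M.K. Warmuth (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions, *Machine Learning* 43: 211–246.

[2] C. Bayer, P. Friz and J. Gatheral (2016). Pricing under rough volatility, *Quantitative Finance* 16: 887–904.

[3] T. Bollerslev (1986). Generalized autoregressive conditional heteroskedasticity, *Journal of Econometrics* 31: 307–327.

[4] P. Chigansky and M. Kleptsyna (2018). Exact asymptotics in eigenproblems for fractional Brownian covariance operators, *Stochastic Processes and their Applications* 128: 2007–2059.

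[5] F. Comte and E. Renault (1998). Long memory in continuous-time stochastic volatility models, *Mathematical Finance* 8: 291–323.

[6] T.M. Cover and J.A. Thomas (2006). *Elements of Information Theory*, 2nd ed., Wiley.

[7] R. Dahlhaus and S. Subba Rao (2007). A recursive online algorithm for the estimation of time-varying ARCH parameters, *Bernoulli* 13: 389–422.

[8] Z. Ding and C.W.J. Granger (1996). Modeling volatility persistence of speculative returns: a new approach, *Journal of Econometrics* 73: 185–215.

[9] R.F. Engle (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation, *Econometrica* 50: 987–1008.

[10] D.P. Foster and D.B. Nelson (1996). Continuous record asymptotics for rolling sample variance estimators, *Econometrica* 64: 139–174.

[11] J. Gatheral, T. Jaisson and M. Rosenbaum (2018). Volatility is rough, *Quantitative Finance* 18: 933–949.

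[12] L. Gerencsér and Zs. Orlovits (2012). Real time estimation of stochastic volatility processes, *Annals of Operations Research* 200: 223–246.

[13] L. Gerencsér, Zs. Orlovits and B. Torma (2010). Recursive estimation of GARCH processes, In: Proc. of the 19th International Symposium on Mathematical Theory of Networks and Systems, Budapest.

[14] L. Goldentayer, F. Klebaner and R. Liptser (2005). Tracking volatility, *Problems of Information Transmission* 41: 212–229.

[15] M. Gubinelli (2004). Controlling rough paths, *Journal of Functional Analysis* 216: 86–140.

[16] K. Hoffman (1962). *Banach Spaces of Analytic Functions*, Prentice-Hall.

[17] A.T. Jensen and T. Lange (2009). On IGARCH and convergence of the QMLE for misspecified GARCH models, CREATES Research Paper 2009-6.

[18] F. Lillo, G. Livieri and G. Palmari (2026). Online learning of scale parameters in score-driven filters, arXiv:2608.09218.

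[19] D.B. Nelson (1990). ARCH models as diffusion approximations, *Journal of Econometrics* 45: 7–38.

[20] D.B. Nelson (1992). Filtering and forecasting with misspecified ARCH models I, *Journal of Econometrics* 52: 61–90.

[21] D.B. Nelson and D.P. Foster (1994). Asymptotic filtering theory for univariate ARCH models, *Econometrica* 62: 1–41.

[22] A. Tsiamis and G.J. Pappas (2023). Online learning of the Kalman filter with logarithmic regret, *IEEE Trans. on Automatic Control* 68: 2774–2789.

[23] V. Vovk (2001). Competitive on-line statistics, *International Statistical Review* 69: 213–248.

[24] Y. Wang (2002). Asymptotic nonequivalence of GARCH models and diffusions, *Annals of Statistics* 30: 754–783.

[25] N. Werge and O. Wintenberger (2020). AdaVol: an adaptive recursive volatility prediction method, arXiv:2006.02077.

[26] M.C. Yovits and J.L. Jackson (1955). Linear filter optimization with game theory considerations, *IRE National Convention Record*, Part 4: 193–199.

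[27] M. Zakai and J. Ziv (1972). Lower and upper bounds on the optimal filtering error of certain diffusion processes, *IEEE Trans. on Information Theory* 18: 325–331.
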